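# James' Theorem modulo compact sets and a converse of Brøndsted–Rockafellar's Theorem for epi-pointed functions in quasi-complete spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a proper function on a quasi-complete locally convex space, and let $\Omega_f$ be the Mackey interior of the domain of its conjugate. We prove that if $f$ is not epi-pointed, then every strongly compact subset of $\Omega_f$ can be moved entirely off the image of $\partial f$ by an arbitrarily Mackey-small translation. James' Theorem and its functional versions correspond to one-point sets. It follows that a proper convex lower semicontinuous function with $\Omega_f\neq\emptyset$ is epi-pointed as soon as it satisfies the Brøndsted–Rockafellar Theorem on $\Omega_f$ for one seminorm whose polar ball is strongly compact. In a nonreflexive Banach space, James' Theorem holds modulo a nonempty set of functionals if and only if this set is relatively compact. We also prove that Simons' inequality and Pfitzner's solution of the boundary problem in Banach spaces remain valid modulo compact sets.

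**Keywords** Epi-pointed functions · James' Theorem · Brøndsted–Rockafellar's Theorem · Compact perturbations · Boundary problem

**Mathematics Subject Classification** 46A50 · 46B10 · 49J53 · 52A41

## 1 Introduction

In a Banach space, a linear functional which does not attain its supremum on a closed bounded convex set can be made to attain it by a perturbation of small norm [1]. The Brøndsted–Rockafellar Theorem [2] is the corresponding statement for convex functions. Correa, Hantoute and Pérez-Aros [3] showed that convex lower semicontinuous (lsc) epi-pointed functions satisfy it in every locally convex space, and for *every* continuous seminorm. For these functions the perturbation can therefore be taken in a prescribed compact disc, or even in a prescribed segment. We ask whether any other functions have this property.

When no perturbation is allowed, the answer is known. It is James' Theorem [4] for sets, and it is due to Orihuela and Ruiz Galán [8], Saint Raymond [13] and Moors [7] for functions on Banach spaces. The result closest to ours is that of Pérez-Aros and Thibault [9]: a proper function $f$ on a complete locally convex space is epi-pointed if $f-y$ attains its minimum for every $y$ in a nonempty Mackey-open set. In another direction, Pfitzner [10] extended James' Theorem to arbitrary boundaries of Banach spaces.

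These theorems produce one functional at which attainment fails. By the Bishop–Phelps Theorem, there cannot be a whole ball of them for a closed bounded convex set in a Banach space. We show that the dividing line between the two phenomena is compactness. Our results are the following.

1. If a proper function $f$ on a quasi-complete space is not epi-pointed, then every strongly compact subset of the Mackey interior of $\operatorname{dom}f^*$ has arbitrarily Mackey-close translates which contain no subgradient of $f$. One translation even serves for a compact family of bounded nonlinear perturbations of $f$ (Theorem 4.1).
2. In a quasi-complete space, a proper convex lsc function which satisfies the theorem of [3] on a nonempty Mackey-open subset of $\operatorname{dom}f^*$, for a single seminorm with strongly compact polar ball, is epi-pointed (Theorem 4.2).
3. Let $X$ be a nonreflexive Banach space and $\emptyset\ne K\subset X^*$. In James' Theorem it suffices that *one functional in each translate of $K$* attain its supremum if and only if $K$ is relatively compact (Theorem 5.1).
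4. The same weakening of the hypothesis, with $K$ compact, is possible in Simons' inequality and in Pfitzner's theorem (Proposition 5.4 and Theorem 5.5).

For instance, in a nonreflexive Banach space no perturbation of the duality mapping by a map with relatively compact range is surjective (Corollary 4.4).

The classical proofs [4, 11, 15] build a series whose terms almost minimize one convex function. Such a choice depends on the function, and we have to treat a continuum of functions at once. Our tool for this is Lemma 3.2. We combine it with a subsequence argument of Pryce [11] and, in Sect. 5, with a localized form of Pfitzner's construction.

## 2 Notation and preliminary results

Throughout, $X$ is a real separated locally convex space with dual $X^*$. It is *quasi-complete* if its closed bounded sets are complete. On $X^*$ we use the weak\* topology, the Mackey topology $\tau(X^*,X)$, and the *strong* topology of uniform convergence on bounded sets. The strong topology is the finest of the three, and it is the norm topology when $X$ is a Banach space. The polars $W^\circ$ of the weakly compact absolutely convex sets $W\subset X$ form a basis of Mackey neighbourhoods of $0$.

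The closed unit ball of a Banach space $E$ is $B_E$. The indicator and support functions of a set $A$ are $I_A$ and $\sigma_A$, and $\ell_\infty(A)$ is the space of bounded real functions on $A$ with the supremum norm. For a seminorm $p$ we put $B_p:=\{p\le1\}$.

Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, but not necessarily convex. We write $f^*$ for its conjugate, $\partial f$ for its Fenchel subdifferential and $\partial_\varepsilon f$ for its $\varepsilon$-subdifferential. Thus $y\in\operatorname{Im}\partial f$ if and only if $f-y$ attains its minimum. We set
$$\Omega_f:=\text{the Mackey interior of }\operatorname{dom}f^*.$$
Following [3], $f$ is *epi-pointed* if $f^*$ is finite and Mackey continuous at some point. The class of proper convex lsc functions is $\Gamma_0(X)$.

Given a continuous seminorm $p$ and a set $U\subset X^*$, we say that $f$ *satisfies* $\mathrm{BR}(p)$ *on* $U$ if, whenever $\varepsilon,\lambda>0$ and $x_0^*\in U\cap\partial_\varepsilon f(x_0)$, there are $x\in X$ and $x^*\in\partial f(x)$ with
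$$p(x-x_0)\le\lambda,\qquad x^*\in x_0^*+\tfrac{\varepsilon}{\lambda}B_p^\circ .$$

The next two propositions collect the known results that we need.

**Proposition 2.1**

*(a) (Moreau; [6, Theorem 6.3.9]) For $f\in\Gamma_0(X)$, the function $f^*$ is finite and Mackey continuous at $y$ if and only if the sublevel sets of $f-y$ are weakly compact.*

*(b) (Krein; [14, IV.11.4]) In a quasi-complete space, the closed absolutely convex hull of a weakly compact set is weakly compact.*

*(c) ([3, Theorem 4.2] with $\beta=0$) An epi-pointed $f\in\Gamma_0(X)$ satisfies $\mathrm{BR}(p)$ on $\Omega_f$ for every continuous seminorm $p$.*

**Proposition 2.2** (Rosenthal [12]) *Let $(U_n,V_n)$ be a sequence of pairs of subsets of a set, with $U_n\cap V_n=\emptyset$. Then it has a subsequence of one of the following two kinds:*

- *convergent: no point lies both in infinitely many $U_n$ and in infinitely many $V_n$;*
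- *independent: $\bigcap_{i\in I}U_i\cap\bigcap_{j\in J}V_j\ne\emptyset$ for all disjoint nonempty finite sets of indices $I,J$.*

## 3 Compact families of convex functions

We call $(h_n')$ a *convex subsequence* of $(h_n)$ if $h_n'\in\operatorname{conv}\{h_m:m\ge n\}$ for all $n$. This relation is transitive. The *$\sigma$-convex hull* of a bounded sequence $(h_n)$ in a Banach space is the set of sums $\sum\alpha_nh_n$ with $\alpha_n\ge0$ and $\sum\alpha_n=1$.

We begin with a standard stabilization device.

**Lemma 3.1** *Let $(h_n)$ be a sequence in a vector space. Let $\mathcal F$ be a family of bounded convex functions on $\operatorname{conv}\{h_n\}$ which is totally bounded for the supremum norm. For each $\varepsilon>0$ there is a convex subsequence $(h'_n)$ such that every member of $\mathcal F$ has oscillation at most $\varepsilon$ on $\operatorname{conv}\{h_n'\}$.*

*Proof* Consider first one function $\varphi\in\mathcal F$. The numbers $c_n:=\inf\varphi(\operatorname{conv}\{h_m:m\ge n\})$ increase to a finite limit $c$. Take $n_0$ with $c_{n_0}\ge c-\varepsilon/6$, and $h_n'\in\operatorname{conv}\{h_m:m\ge n+n_0\}$ with $\varphi(h_n')\le c+\varepsilon/6$. By convexity, $|\varphi-c|\le\varepsilon/6$ on $\operatorname{conv}\{h_n'\}$.

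This estimate is inherited by further convex subsequences. It is therefore enough to repeat the construction for each member of a finite $\varepsilon/3$-net of $\mathcal F$. ∎

The following lemma is the key to our results. It gives one series along which a whole compact family of convex functions has almost increasing slopes.

**Lemma 3.2** *Let $E$ be a Banach space, $\Phi:E\to\mathbb R\cup\{+\infty\}$ a convex function, $K\subset E$ a nonempty compact set, and $(h_n)$ a bounded sequence with $\sigma$-convex hull $H$. Let $\Lambda,\varepsilon>0$. Assume that there is $r>0$ such that, for each $s\in[0,\Lambda]H$, the function $\Phi$ is finite and Lipschitz on $K+s+rB_E$.*

*Then there are numbers $\lambda_n>0$ with sum $\Lambda$ and a convex subsequence $(g_n)$ of $(h_n)$ with the following property. Put*
$$y:=\sum_{i\ge1}\lambda_ig_i,\qquad s_n:=\sum_{i<n}\lambda_ig_i,\qquad\Lambda_n:=\sum_{i\ge n}\lambda_i .$$
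*For every $k\in K$ and all sufficiently large $n$ (depending on $k$),*
$$\frac{\Phi(k+y)-\Phi(k+s_n)}{\Lambda_n}\ \ge\ \frac{\Phi(k+y)-\Phi(k)}{\Lambda}-\varepsilon. \tag{1}$$

*Proof* Choose $\lambda_n>0$ with sum $\Lambda$ and $2\lambda_n\sup_m\|h_m\|\le r$. Put $\mu_n:=\lambda_n+\lambda_{n+1}$ and $\varepsilon_n:=2^{-n}\varepsilon\lambda_{n+1}$.

We construct sequences $\mathbf h^0,\mathbf h^1,\dots$, starting from $\mathbf h^0:=(h_m)$ and $s_1=0$. Suppose that $\mathbf h^{n-1}$ and $s_n\in[0,\Lambda]H$ are known. By the Lipschitz assumption and the compactness of $K$, the functions
$$g\mapsto\Phi(k+s_n+\mu_ng),\qquad k\in K,$$
form a totally bounded family of bounded convex functions on $\operatorname{conv}\mathbf h^{n-1}$. Lemma 3.1 gives a convex subsequence $\mathbf h^n$ of $\mathbf h^{n-1}$ on whose convex hull they all have oscillation at most $\varepsilon_n$. Let $g_n$ be the $n$-th term of $\mathbf h^n$. This determines $s_{n+1}$, and $(g_n)$ is a convex subsequence of $(h_n)$.

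Fix $k\in K$ and consider the slopes
$$a_n:=\frac{\Phi(k+s_{n+1})-\Phi(k+s_n)}{\lambda_n}.$$
Both $g_n$ and $g':=(\lambda_ng_n+\lambda_{n+1}g_{n+1})/\mu_n$ belong to $\operatorname{conv}\mathbf h^n$, and $s_{n+2}=s_n+\mu_ng'$. Using the oscillation bound, and then the convexity of $\Phi$ on the line $k+s_n+\mathbb Rg_n$, we get
$$\Phi(k+s_{n+2})\ge\Phi(k+s_n+\mu_ng_n)-\varepsilon_n\ge\Phi(k+s_{n+1})+\lambda_{n+1}a_n-\varepsilon_n .$$
Hence $a_{n+1}\ge a_n-2^{-n}\varepsilon$, so that $a_m\ge a_n-\varepsilon$ whenever $m\ge n$.

Since $y\in\Lambda H$, the function $\Phi$ is continuous at $k+y$. Therefore
$$\Phi(k+y)-\Phi(k+s_n)=\sum_{i\ge n}\lambda_ia_i\qquad(n\ge1).$$
The case $n=1$ shows that $a_{n_0}\ge(\Phi(k+y)-\Phi(k))/\Lambda$ for some $n_0$. Then (1) holds for all $n\ge n_0$. ∎

## 4 James' Theorem modulo compact sets and consequences

If $f\in\Gamma_0(X)$ is epi-pointed, then $\Omega_f\subset\operatorname{Im}\partial f$ by Proposition 2.1(a). Our main theorem describes what happens when $f$ is not epi-pointed. It requires neither convexity nor semicontinuity.

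**Theorem 4.1** *Let $X$ be quasi-complete and let $f:X\to\mathbb R\cup\{+\infty\}$ be a proper function which is not epi-pointed. Let $K$ be a nonempty strongly compact subset of $\Omega_f$, let $\mathcal G$ be a nonempty compact subset of $\ell_\infty(\operatorname{dom}f)$, and let $V$ be a Mackey neighbourhood of $0$. Then there is $y\in V$ such that $y+K\subset\Omega_f$ and*
$$(y+K)\cap\operatorname{Im}\partial(f+\gamma)=\emptyset\qquad\text{for all }\gamma\in\mathcal G .$$
*In particular, taking $\mathcal G=\{0\}$, we can arrange that $y+K\subset\Omega_f\setminus\operatorname{Im}\partial f$.*

*Proof* **Step 1. Normalization.** Subtract an element of $K$ from both $f$ and $K$, and add a constant to $f$. We may thus assume that $0\in\Omega_f$ and $f\ge1$. Put $D:=\operatorname{dom}f$ and, following an idea of [7],
$$A:=\{x/f(x):x\in D\}.$$
For $x^*\in X^*$ and small $t>0$ we have $\pm tx^*\in\operatorname{dom}f^*$. Hence $|x^*|\le Cf$ for some constant $C$. So $A$ is weakly bounded, and therefore bounded.

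The set $A$ is not relatively weakly compact. Otherwise its closed absolutely convex hull would be weakly compact, by Proposition 2.1(b). On the polar of this hull we have $f^*\le0$. The convex function $f^*$ would then be Mackey continuous at $0$, contrary to the hypothesis.

Let $E$ be the Banach space of functions $u:D\to\mathbb R$ with $\|u\|:=\sup_D|u|/f<\infty$, and define
$$\Phi(u):=\sup_{x\in D}\{u(x)-f(x)\}.$$
This function is convex, bounded below on bounded sets, and nonpositive on $B_E$. We regard functionals as elements of $E$ by restriction. Then $\Phi(x^*)=f^*(x^*)$ and $\|x^*\|=\sup_A|x^*|$, so the restriction map is strongly continuous. Since $f\geq 1$, the inclusion $\ell_\infty(D)\subset E$ is also continuous. Hence
$$\widetilde K:=\{k-\gamma:k\in K,\ \gamma\in\mathcal G\}$$
is compact in $E$. We look for $y$ such that the supremum defining $\Phi(u+y)$ is attained for no $u\in\widetilde K$.

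**Step 2. A Lipschitz estimate.** The set $K$ is Mackey compact and $\Omega_f$ is Mackey open. So there is an absolutely convex Mackey neighbourhood $V'\subset V$ of $0$ with $K+V'\subset\Omega_f$. Choose $\alpha\in(0,1)$ with $\alpha K\subset\frac12V'$, and a weakly compact absolutely convex set $W\subset X$ with $W^\circ\subset\frac14V'$. Then
$$W^\circ\subset V,\qquad K+W^\circ\subset\Omega_f,\qquad(1+\alpha)(K+W^\circ)\subset\Omega_f. \tag{2}$$
Define $r$ by $3r=\alpha/(1+\alpha)$. We claim that
$$\Phi\text{ is finite and Lipschitz on }\widetilde K+s+rB_E\quad\text{for each }s\in W^\circ. \tag{3}$$

Indeed, let $v\in\widetilde K+s$. Then $\Phi((1+\alpha)v)<\infty$, by (2) and the boundedness of the members of $\mathcal G$. Since $\Phi\le0$ on $B_E$, convexity gives
$$\Phi\le\frac{\Phi((1+\alpha)v)}{1+\alpha}\quad\text{on }v+3rB_E.$$
Cover $\widetilde K+s$ by finitely many balls of radius $r$ centred in this set. It follows that $\Phi$ is bounded on $\widetilde K+s+2rB_E$. A convex function which is bounded on $S+rB_E$ is Lipschitz on $S$, and this proves (3).

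**Step 3. A sequence of functionals.** There are a Banach space $Z$ and a continuous linear map $T:X\to Z$ such that $T(A)$ is not relatively weakly compact. To see this, embed $X$ in a product of Banach spaces. The closed convex hull of $A$ in $X$ is complete, so it is closed, and hence weakly closed, in the product. If all the projections of $A$ were relatively weakly compact, Tychonoff's theorem would make $A$ relatively weakly compact in $X$.

Choose $\psi$ in the weak\* closure of $T(A)$ in $Z^{**}$ and $\theta>0$ with $\operatorname{dist}(\psi,Z)>\theta$. We construct $z_n^*\in B_{Z^*}$ and $a_n\in A$ by induction. Given $a_1,\dots,a_{n-1}$, the set
$$Q:=T(W)+\sum_{j<n}[-1,1]\,Ta_j$$
is weakly compact and absolutely convex. The weak\* compact convex set $n\|\psi\|Q+\theta B_{Z^{**}}$ does not contain $\psi$. Separation gives $z_n^*$ of norm one with
$$\psi(z_n^*)>n\|\psi\|\,\sigma_Q(z_n^*)+\theta .$$
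Thus $\sigma_Q(z_n^*)\le1/n$ and $\psi(z_n^*)>\theta$. By the choice of $\psi$, there is $a_n\in A$ with $\langle z_i^*,Ta_n\rangle>\theta$ for all $i\le n$.

The functionals $y_n:=T^*z_n^*$ lie in the weak\* compact set $T^*(B_{Z^*})$. They satisfy
$$\sup_W|y_n|\le\tfrac1n,\qquad\lim_{n}\langle y_n,a_j\rangle=0\ \text{ for each }j,\qquad\langle y_n,a_j\rangle>\theta\ \text{ for }n\le j. \tag{4}$$

Let $R:=\max_{\widetilde K}\|\cdot\|$, and fix $\Lambda>0$ with
$$\Lambda\theta\ge R+3+\max_{\widetilde K}|\Phi|.$$
Put $N_0:=\{n\in\mathbb N:n\ge\Lambda\}$. Let $G$ be the image under $T^*$ of the $\sigma$-convex hull of $(z_n^*)_{n\in N_0}$. For an infinite set $N\subset N_0$, let $L(N)$ be the set of all $w\in X^*$ such that
$$\liminf_{n\in N}\langle y_n,x\rangle\le\langle w,x\rangle\le\limsup_{n\in N}\langle y_n,x\rangle\qquad\text{for all }x\in X.$$
This set is nonempty, since it contains the weak\* cluster points of $(y_n)_{n\in N}$. By (4), each $w\in L(N)$ vanishes on $W$ and at every $a_j$. Consequently
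$$b(g-w)\in W^\circ\qquad(b\in[0,\Lambda],\ g\in G,\ w\in L(N)). \tag{5}$$

Moreover, (4) gives $\liminf_j\langle g,a_j\rangle\ge\theta$ for $g\in G$. Write $a_j=x_j/f(x_j)$. For $u\in\widetilde K$,
$$\big(u+\Lambda(g-w)-f\big)(x_j)\ge f(x_j)\big(\Lambda\langle g,a_j\rangle-R-1\big).$$
The last factor is positive for large $j$, and $f(x_j)\ge1$. By the choice of $\Lambda$,
$$\Phi(u+\Lambda(g-w))\ge\Phi(u)+2\qquad(u\in\widetilde K,\ g\in G,\ w\in L(N)). \tag{6}$$

**Step 4. Independence of the cluster point.** Here we adapt an argument of Pryce [11]. The set
$$P:=\{(u+bg,\,b):u\in\widetilde K,\ g\in G,\ b\in[0,\Lambda]\}$$
is separable in $E\times\mathbb R$. We claim that there is an infinite set $N\subset N_0$ such that
$$\Phi(v-bw)=\Phi(v-bw')\qquad\text{for all }(v,b)\in P\text{ and }w,w'\in L(N). \tag{7}$$

Let $(v_i,b_i)$ be a dense sequence in $P$ in which each term is repeated infinitely often. Given $N_{i-1}$, put
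$$\ell_i(x):=\liminf_{n\in N_{i-1}}\langle y_n,x\rangle,\qquad m_i:=\sup_D(v_i-b_i\ell_i-f)\in(-\infty,+\infty].$$
Choose $\xi_i\in D$ with $(v_i-b_i\ell_i-f)(\xi_i)\ge\min\{m_i-1/i,\ i\}$. Then choose an infinite set $N_i\subset N_{i-1}$ along which $\langle y_n,\xi_i\rangle\to\ell_i(\xi_i)$. Finally, let $N\subset N_0$ be infinite with $N\setminus N_i$ finite for all $i$.

If $w,w'\in L(N)$, then $w\ge\ell_i$ and $\langle w',\xi_i\rangle=\ell_i(\xi_i)$. Hence
$$\Phi(v_i-b_iw')\ge\min\{\Phi(v_i-b_iw)-1/i,\ i\}.$$
Using the repetitions, and exchanging $w$ and $w'$, we obtain (7) for each pair $(v_i,b_i)$. By (3) and (5), $\Phi$ is continuous at $v-bw$ and at $v-bw'$ for every $(v,b)\in P$. So (7) holds on all of $P$.

**Step 5. Conclusion.** Fix $w_0\in L(N)$. By (3) and (5), Lemma 3.2 applies to $\Phi$, $\widetilde K$ and the sequence $(y_n-w_0)_{n\in N}$, with our $\Lambda$ and $\varepsilon=1/\Lambda$. It gives weights $\lambda_n$ and a convex subsequence $(g_n-w_0)$, where $g_n\in\operatorname{conv}\{y_m:m\in N,\ m\ge n\}$. Put
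$$t_n:=\frac1{\Lambda_n}\sum_{i\ge n}\lambda_ig_i\in G,$$
and let $w$ be a weak\* cluster point of $(t_n)$. Since $t_n$ is a $\sigma$-convex combination of the $y_m$ with $m\in N$ and $m\ge n$, we have $w\in L(N)$. Define
$$y:=\sum_{i\ge1}\lambda_i(g_i-w),\qquad s_n:=\sum_{i<n}\lambda_i(g_i-w).$$
By (5) and (2), $y\in V$ and $y+K\subset\Omega_f$.

Let $u=k-\gamma\in\widetilde K$. By (7), the numbers $\Phi(u+y)$ and $\Phi(u+s_n)$ do not change when $w$ is replaced by $w_0$. Thus (1) and (6) give
$$\Phi(u+y)-\Phi(u+s_n)\ge\Lambda_n/\Lambda\qquad\text{for all large }n.$$
Suppose that $y+k\in\partial(f+\gamma)(x)$, that is, $x\in D$ and $\Phi(u+y)=(u+y-f)(x)$. Since $\Phi(u+s_n)\ge(u+s_n-f)(x)$, we get
$$\langle t_n-w,x\rangle=\frac{\langle y-s_n,x\rangle}{\Lambda_n}\ge\frac1\Lambda\qquad\text{for all large }n.$$
This is impossible, because $w$ is a weak\* cluster point of $(t_n)$. ∎

*Remark 1* When $X$ is complete, $K$ is a single point and $\mathcal G=\{0\}$, Theorem 4.1 is the result of [9] quoted in the introduction. Quasi-completeness cannot be omitted even for a single point, by James' example [5].

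We now deduce the converse of the Brøndsted–Rockafellar Theorem of [3].

**Theorem 4.2** *Let $X$ be quasi-complete, let $f\in\Gamma_0(X)$, and let $U$ be a nonempty Mackey-open subset of $\operatorname{dom}f^*$. The following statements are equivalent:*

*(a) $f$ is epi-pointed.*

*(b) $f$ satisfies $\mathrm{BR}(p)$ on $U$ for every continuous seminorm $p$.*

*(c) $f$ satisfies $\mathrm{BR}(p)$ on $U$ for some continuous seminorm $p$ such that $B_p^\circ$ is strongly compact.*

*(d) There are a strongly compact set $K$ and a nonempty Mackey-open set $U'$ such that $U'+K\subset U$ and $(y+K)\cap\operatorname{Im}\partial f\neq\emptyset$ for every $y\in U'$.*

*Proof* (a)⇒(b) is Proposition 2.1(c). For (b)⇒(c), take $p=|\langle x^*,\cdot\rangle|$ with any $x^*\in X^*$; then $B_p^\circ$ is a segment.

(c)⇒(d). Fix $y_0\in U$ and $\delta>0$ with $y_0+\delta B_p^\circ\subset U$. Put $K:=\delta B_p^\circ$ and $U':=\{y:y+K\subset U\}$. The set $U'$ is Mackey open because $K$ is Mackey compact, and $y_0\in U'\subset U$. If $y\in U'$, then $f-y$ is bounded below, so $y\in\partial_\delta f(x_0)$ for some $x_0$. Now $\mathrm{BR}(p)$, with $\varepsilon=\delta$ and $\lambda=1$, gives a subgradient in $y+K$.

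(d)⇒(a). Take $y_0\in U'$. If $f$ were not epi-pointed, Theorem 4.1 applied to $y_0+K$ and $V=U'-y_0$ would contradict (d). ∎

In a Banach space, (c) covers all the seminorms $\|T\cdot\|$ with $T$ a compact operator. Some restriction on $p$ is necessary, since for the norm itself $\mathrm{BR}(p)$ holds for every $f\in\Gamma_0(X)$ [2].

The next corollary shows that, on a bounded set which is not relatively weakly compact, no variational principle can operate with a uniformly compact family of perturbations, whether linear or not.

**Corollary 4.3** *Let $A$ be a nonempty bounded subset of a quasi-complete space, and let $\mathcal G\subset\ell_\infty(A)$ be compact. Suppose that for every $y$ in some nonempty Mackey-open set there is $\gamma\in\mathcal G$ such that $y+\gamma$ attains its supremum on $A$. Then $A$ is relatively weakly compact.*

*Proof* For $f=I_A$ we have $\Omega_f=X^*$. Apply Theorem 4.1 with $-\mathcal G$, taking for $K$ a point of the given open set. It shows that $f$ is epi-pointed. Let $C:=\overline{\operatorname{conv}}A$. Then $f^*=\sigma_C$ is Mackey continuous at some point $y$. As $C$ is bounded, it is a sublevel set of $I_C-y$. So it is weakly compact by Proposition 2.1(a). ∎

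We also obtain a James-type theorem for inclusions which are not of variational form. No continuity or monotonicity of the perturbation is assumed.

**Corollary 4.4** *Let $X$ be quasi-complete, let $f$ be proper with $\operatorname{dom}f^*=X^*$, and let $F:X\rightrightarrows X^*$ have relatively strongly compact range. If $\operatorname{Im}(\partial f+F)$ has nonempty Mackey interior, then $f$ is epi-pointed.*

*In particular, a Banach space with duality mapping $J=\partial\frac12\|\cdot\|^2$ is reflexive if $J+F$ is surjective for one such $F$.*

*Proof* Let $K$ be the strong closure of $-F(X)$, and let $U$ be the Mackey interior of $\operatorname{Im}(\partial f+F)$. Then $y+K$ meets $\operatorname{Im}\partial f$ for every $y\in U$. Take $y_0\in U$ and apply Theorem 4.1 to $y_0+K$ and $V=U-y_0$. For $f=\frac12\|\cdot\|^2$, Proposition 2.1(a) then shows that the unit ball is weakly compact. ∎

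## 5 Banach spaces

In this section $X$ is a Banach space. We first determine all the sets modulo which James' Theorem holds.

**Theorem 5.1** *Let $X$ be nonreflexive and let $K\subset X^*$ be nonempty. The following statements are equivalent:*

*(a) $K$ is relatively norm compact.*

*(b) A nonempty closed bounded convex set $C\subset X$ is weakly compact whenever each translate of $K$ contains a functional attaining its supremum on $C$.*

*Proof* (a)⇒(b) is Corollary 4.3, where $\mathcal G$ consists of the restrictions to $C$ of the elements of $\overline K$.

Suppose that (a) fails. Then $K$ contains a sequence $k_n=\rho_ne_n$ with no convergent subsequence, where $\|e_n\|=1$ and $\rho_n\ge\rho>0$. After passing to a subsequence, we are in one of the following two cases.

*Case 1: $e_n\to e$ and $\rho_n\to\infty$.* Take $x_0$ with $\langle e,x_0\rangle=2$, and let $C:=\overline{\operatorname{conv}}(B_X\cup\{x_0\})$. This set is not weakly compact. For each $y\in X^*$ and large $n$ we have $\langle y+k_n,x_0\rangle\ge\|y+k_n\|$. So $y+k_n$ attains its supremum on $C$ at $x_0$.

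*Case 2: $\inf_{n\ne m}\|e_n-e_m\|>0$.* Choose a separable closed subspace $X_0$ on which the restrictions of the $e_n$ are still uniformly separated. Passing to a subsequence, we can write $e_n|_{X_0}=e+l_n$, where $l_n\to0$ weak\* in $X_0^*$ and $\|l_n\|>10\eta$ for some $\eta>0$. Choose $v_n\in B_{X_0}$ with $l_n(v_n)>10\eta$. By a diagonal argument, we may assume that $e(v_n)$ and each $l_i(v_n)$ converge as $n\to\infty$.

Choose indices $p_1<q_1<p_2<q_2<\cdots$, each sufficiently large in terms of the preceding ones, so that $u_j:=v_{q_j}-v_{p_j}$ satisfies
$$|e(u_j)|\le\eta,\qquad|l_{q_j}(v_{p_j})|\le\eta,\qquad|l_{q_j}(u_i)|\le\eta\quad(i\neq j).$$
Then $\langle e_{q_j},u_j\rangle\ge8\eta$, while $\langle e_{q_j},u_i\rangle\le2\eta$ for $i\ne j$.

Let $(x_j)$ be a sequence in $\eta B_X$ which is not relatively weakly compact. At least one of the sequences $(u_j)$ and $(u_j+x_j)$ is not relatively weakly compact. Call it $(c_j)$, and let $C:=\overline{\operatorname{conv}}\{c_j\}$. We have
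$$\langle k_{q_j},c_j-c_i\rangle\ge4\eta\rho\qquad(i\ne j).$$
Given $y\in X^*$, choose $j$ with $\langle y,c_j\rangle\ge\sigma_C(y)-4\eta\rho$. Then $y+k_{q_j}$ attains its supremum on $C$ at $c_j$.

In both cases (b) fails. ∎

*Remark 2* Taking $C=B_X$, we see that in a nonreflexive space the functionals which do not attain their norm contain a translate of every compact subset of $X^*$. In particular, for every Radon probability on $(X^*,\|\cdot\|)$, suitable translates of this set have inner measure arbitrarily close to one. So it is not Haar null, although its interior is empty [1].

We finish with the boundary problem.

**Definition 5.2** Let $K\subset X$. A set $B\subset B_{X^*}$ is a *boundary modulo $K$* if for every $x\in X$ there are $k\in K$ and $b\in B$ with $b(x+k)=\|x+k\|$.

The usual boundaries correspond to $K=\{0\}$. By homogeneity, a boundary modulo $K$ is also a boundary modulo $tK$ for every $t>0$. The following example shows that very few vectors need attain their norm on $B$.

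*Example 5.3* Let $X$ be a Hilbert space of dimension at least two, let $e$ be a unit vector, and put $B:=\{b:\|b\|=1,\ \langle b,e\rangle\in\mathbb Q\}$. For $x\notin\mathbb Re$, the function $t\mapsto\langle x+te,e\rangle/\|x+te\|$ is continuous and strictly increasing. Hence $B$ is a boundary modulo the segment $[0,1]e$. Yet the vectors attaining their norm on $B$ form a meagre set, which has countable intersection with each line $x+\mathbb Re\ne\mathbb Re$.

Lemma 3.2 yields Simons' inequality [15] for these sets.

**Proposition 5.4** *Let $B$ be a boundary modulo a norm compact set $K$. Then every bounded sequence $(u_n)$ in $X$ satisfies*
$$\sup_{b\in B}\ \limsup_n b(u_n)\ \ge\ d:=\inf\{\|u\|:u\in\operatorname{conv}\{u_n\}\}.$$

*Proof* Let $R:=\max_K\|\cdot\|$. Apply Lemma 3.2 to $\Phi=\|\cdot\|$, $K$ and $(u_n)$, with arbitrary $\Lambda,\varepsilon>0$. The resulting vector satisfies $\|y\|\ge\Lambda d$. Choose $k\in K$ and $b\in B$ with $b(k+y)=\|k+y\|$. For large $n$, (1) gives
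$$\sup_{m\ge n}b(u_m)\ge\frac{b(y-s_n)}{\Lambda_n}\ge\frac{\|k+y\|-\|k+s_n\|}{\Lambda_n}\ge d-\frac{2R}\Lambda-\varepsilon .$$
It remains to let $\Lambda\to\infty$ and $\varepsilon\to0$. ∎

For $K=\{0\}$ the next result is Pfitzner's theorem [10]. We follow the plan of his proof, but we need the independence argument and the final norm computation to hold around every point of $K$ at once.

**Theorem 5.5** *Let $B\subset B_{X^*}$ be a boundary modulo a norm compact set $K\subset X$. Then every bounded set $A\subset X$ which is countably compact for the topology $\sigma(X,B)$ of pointwise convergence on $B$ is weakly compact.*

*Proof* **Step 1. Reduction.** Suppose that a sequence $(x_n)$ in $A$ converges pointwise on $B$. It has a $\sigma(X,B)$-cluster point $x\in A$, so $b(x_n-x)\to0$ for all $b\in B$. By Proposition 5.4, the convex hull of every subsequence of $(x_n-x)$ has distance zero from the origin. Hence $x_n\to x$ weakly.

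By the Eberlein–Šmulian Theorem, it now suffices to show that every sequence in $A$ has a subsequence converging pointwise on $B$. Assume that $(x_n)\subset A$ has none.

**Step 2. Stabilizing the oscillation.** For an infinite set $N\subset\mathbb N$, $b\in B$ and $z\in X$, put
$$\omega_N(b):=\limsup_{n\in N}b(x_n)-\liminf_{n\in N}b(x_n),\qquad M_N(z):=\sup_{b\in B}\{b(z)+\omega_N(b)\}.$$
The function $M_N$ is $1$-Lipschitz, and $M_{N'}\le M_N$ whenever $N'\setminus N$ is finite.

Take a dense sequence $(\zeta_i)$ in $\operatorname{span}K$, with each term repeated infinitely often. Starting from $N_0=\mathbb N$, choose infinite sets $N_i\subset N_{i-1}$ such that $M_{N_i}(\zeta_i)$ is within $1/i$ of the infimum of $M_{N'}(\zeta_i)$ over all infinite $N'\subset N_{i-1}$. For a diagonal set $N$ we obtain
$$M_{N'}(z)=M_N(z)=:M(z)\qquad\text{for all }z\in\operatorname{span}K\text{ and all infinite }N'\subset N. \tag{8}$$

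By our assumption on $(x_n)$, we have $\delta:=M(0)>0$. Replacing $K$ by a small positive multiple, we may suppose that $R:=\max_K\|\cdot\|<\delta/2$. Then
$$M(z)\ge\delta-R>R\qquad(z\in K). \tag{9}$$
Let $C$ be a bound for the norms of the elements of $A\cup K$.

**Step 3. Localized independence.** Let $z\in K$ and $\eta>0$. We claim that every infinite subset of $N$ contains an infinite set $N'$ with the following property:

$(*)_{z,\eta}$ For all disjoint nonempty finite sets $I,J\subset N'$ there is $b\in B$ such that $b(z+x_i-x_j)\ge M(z)-\eta$ for all $i\in I$ and $j\in J$.

We may assume that $\eta<\delta-2R$. Consider the finitely many triples $(c,r,s)$ of integer multiples of $\eta/4$ in $[-C-\eta,C+\eta]$ such that $r<s$ and $c+s-r\ge M(z)-\eta$. For each triple in turn, apply Proposition 2.2 to
$$U_n:=\{b\in B:b(z)>c,\ b(x_n)>s\},\qquad V_n:=\{b\in B:b(z)>c,\ b(x_n)<r\}.$$
If an independent subsequence appears, its index set satisfies $(*)_{z,\eta}$.

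Otherwise we reach an infinite set $N'$ along which all these sequences of pairs are convergent. By (8), there is $b\in B$ with $b(z)+\omega_{N'}(b)>M(z)-\eta/4$. Let $c$ and $s$ be the largest multiples of $\eta/4$ strictly below $b(z)$ and $\limsup_{N'}b(x_n)$, respectively. Let $r$ be the smallest multiple strictly above $\liminf_{N'}b(x_n)$. Then $c+s-r\ge M(z)-\eta$, and (9) gives $s-r\ge\delta-2R-\eta>0$. So $(c,r,s)$ is one of our triples. But $b$ lies in infinitely many $U_n$ and in infinitely many $V_n$ with $n\in N'$. This contradiction proves the claim.

Fix a dense sequence $(z_m)$ in $K$, with each term repeated infinitely often. By one more diagonalization, we shrink $N$ so that, for each $m$, property $(*)_{z_m,1/m}$ holds on $N$ minus a finite set. This does not affect (8). Write $\omega:=\omega_N$.

**Step 4. Functionals in $B$.** For $m\ge1$, let $\alpha_i^m:=2^{-i}$ for $1\le i<m$ and $\alpha_m^m:=2^{1-m}$, so that $\sum_{i=1}^m\alpha_i^m=1$. Starting from $N_0^0:=N$, we construct pairwise disjoint infinite sets $N_0^m,\dots,N_m^m$ and functionals $b_m\in B$ such that:

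- $N_0^m\cup N_m^m\subset N_0^{m-1}$, and $N_i^m\subset N_i^{m-1}$ for $1\le i<m$;
- $b_m(x_n)$ converges along $N_i^m$ to a limit $c_i^m$, for $0\le i\le m$;
- these limits satisfy
$$b_m(z_m)+c_0^m-\sum_{i=1}^m\alpha_i^mc_i^m\ge M(z_m)-\frac2m. \tag{10}$$

At stage $m$, split $N_0^{m-1}$ into two infinite sets $P_0$ and $P_m$, and put $P_i:=N_i^{m-1}$ for $1\le i<m$. Delete finitely many indices so that $(*)_{z_m,1/m}$ holds on $\bigcup_iP_i$. Enumerate each $P_i$ increasingly as $(n_i(j))_j$, and set
$$u_j:=z_m+x_{n_0(j)}-\sum_{i=1}^m\alpha_i^mx_{n_i(j)}.$$
By $(*)_{z_m,1/m}$, every convex combination of the $u_j$ has norm at least $M(z_m)-1/m$. Proposition 5.4 gives $b_m\in B$ with $b_m(u_j)\ge M(z_m)-2/m$ for infinitely many $j$. Among these $j$, keep an infinite set along which all the sequences $b_m(x_{n_i(j)})$ converge. The corresponding indices $n_i(j)$ form the sets $N_i^m$.

**Step 5. Conclusion.** For $i\ge1$, choose increasing indices $n_m\in N_i^m$ $(m\ge i)$, and let $v_i\in A$ be a $\sigma(X,B)$-cluster point of $(x_{n_m})_m$. Let $v\in A$ be a $\sigma(X,B)$-cluster point of $(v_i)$. The inclusions in Step 4 give
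$$b_m(v_i)=c_i^m\ \ (i\le m),\qquad b_m(v_i)=c_0^m\ \ (i>m),\qquad b_m(v)=c_0^m .$$
Put $y:=\sum_{i\ge1}2^{-i}(v-v_i)$. By (10),
$$\|z_m+y\|\ge b_m(z_m+y)\ge M(z_m)-\frac2m-2^{1-m}C .$$
Each $z_m$ is repeated infinitely often, and these points are dense in $K$. Therefore
$$\|k+y\|\ge M(k)\qquad\text{for all }k\in K.$$

By hypothesis, there are $k\in K$ and $b\in B$ with $b(k+y)=\|k+y\|$. Then
$$b(k)+b(y)\ge M(k)\ge b(k)+\omega(b), \tag{11}$$
so $b(y)\ge\omega(b)$. On the other hand, $b(v)$ and all the $b(v_i)$ lie between the lower and upper limits of $(b(x_n))_{n\in N}$. Thus $b(v-v_i)\le\omega(b)$ for each $i$, and it follows that $b(v-v_i)=\omega(b)$ for all $i$.

Since $v$ is a cluster point of $(v_i)$, this forces $\omega(b)=0$ and $b(y)=0$. Now (11) gives $M(k)\le b(k)\le R$, which contradicts (9). ∎
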